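# Scheduling of EV Battery Swapping on Meshed AC Grids: The Sharp Exponent of the Voltage Margin for Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery swapping for electric vehicles (EVs) can be scheduled by computing a fractional station assignment and then rounding it. We determine, up to powers of $\ln\ln N$, the worst-case voltage margin that rounding needs on an AC network with $N$ buses. The network has arbitrary topology and consists of series lines whose impedance angles lie in an interval of fixed length $2\theta<\pi$. The unit of margin is the largest first-order voltage change that one battery causes at its own bus. Let $\gamma=\sin^2(\theta/2)$. Under a standard loading condition, and for sufficiently small identical batteries, every fractional assignment with an AC power flow solution can be rounded so that all voltages move by $O((\ln N)^\gamma(\ln\ln N)^2)$ units. The AC equations, driving ranges and station inventories are respected exactly, and total travel distance does not increase. For every $\theta>0$ we construct networks on which every rounding lowers some voltage by $\Omega((\ln N)^\gamma/(\ln\ln N)^2)$ units. The upper bound is an existence result and does not cover thermal line limits.

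## I. Introduction

### A. Motivation

You *et al.* [1] assign EVs to battery stations jointly with an optimal power flow (OPF) computation on a radial feeder. To distribute the computation, they let the binary assignment variables take fractional values. They show that some optimum splits at most $N_w(N_w-1)/2$ EVs, where $N_w$ is the number of stations, and they round these EVs heuristically.

Counting split EVs does not tell a utility whether the rounded schedule is safe. The voltage errors of different EVs add up, and the fractional optimum may already lie on a voltage limit. The utility can tighten its limits before solving the relaxation, but it must know by how much. Is a margin worth a fixed number of batteries always enough? If it is not, which property of the grid makes the margin grow?

We answer both questions for networks of arbitrary topology. The deciding property is the spread of the line $R/X$ ratios. Suppose that the impedance angles range over an interval of length $2\theta$, with $0<\theta<\pi/2$. For small identical batteries, and under the loading condition (5) below, the worst-case margin is

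$$(\ln N)^{\sin^2(\theta/2)}$$

batteries, up to a factor $O((\ln\ln N)^2)$ in either direction. In particular, no fixed margin suffices once the $R/X$ ratios may differ, however slightly. On the other hand, the exponent is below $0.147$ for all resistive-inductive networks.

### B. Literature

Classical guarantees for rounding count the fractional variables at a vertex [2]. The resulting constraint tightening grows linearly with the number of coupling constraints [3]. Khonji *et al.* [4] give an approximation scheme for OPF with discrete demands on radial networks with a fixed number of lines.

Discrepancy theory gives stronger bounds. Banaszczyk's theorem [5], together with the energy estimates (6) below, yields a linearized margin of $O(\sqrt{\ln N})$ batteries. This is the best general bound that we know how to deduce directly from earlier work. The Komlós conjecture was recently proved by Guo *et al.* [6], and Karingula and Lovett [7] gave an elementary proof. That theorem does not settle our question, because the voltage response to one battery can have Euclidean norm of order $\sqrt N$ in our units.

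Our upper bound uses several earlier ideas. We adapt the splitting argument of [7] to allow error feedback, in the spirit of sigma-delta quantization [8]. We also use the theorem of Kyng *et al.* [9], which strengthens the solution of the Kadison–Singer problem [10], the two-point inequality of Liskevich and Perelmuter [11], and the optimality conditions for determinant-maximizing designs [12]. The passage from signs to assignments combines bitwise rounding [13] with alternating paths [14]. The passage to the nonlinear equations is a fixed-point argument of the type in [15].

Our lower bound exploits voltage gain in passive networks [16]. Its building block is a graded version of Gingell's polyphase network [17]. We arrange these blocks in a binary tree, as in the discrepancy examples of Kunisky [18].

Section II describes the model, Section III states the results, Section IV evaluates the exponent, and Section V lists open questions. All proofs are in the appendices.

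## II. Problem formulation

The network is connected and has buses $0,1,\dots,N$, with $N\ge16$. Bus $0$ is the substation and has voltage $V_0=1$. Each line $e$ has a nonzero series admittance $y_e$. Loops and parallel lines are allowed, and there are no shunts or transformers. For some $\omega$ and some $0\le\theta<\pi/2$, we assume

$$\arg(1/y_e)\in[\omega-\theta,\ \omega+\theta]\quad\text{for every line } e. \tag{1}$$

Lines with nonnegative resistance and reactance satisfy (1) with $\omega=\theta=\pi/4$.

Let $Y$ be the bus admittance matrix with row and column $0$ deleted. It is invertible by (1). Put

$$Z=Y^{-1},\qquad \zeta=\max_i|Z_{ii}|.$$

Stations are located at the buses in $\mathbb N_w\subseteq\{1,\dots,N\}$. Station $j$ holds an integer number $m_j$ of charged batteries, and its distance from EV $a$ is $d_{aj}$. As in [1], a *fractional assignment* $u$ satisfies

$$
\begin{aligned}
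&u_{aj}\in[0,1],\qquad u_{aj}=0\ \text{ if $j$ is out of the range of $a$},\\
&\sum_j u_{aj}=1,\qquad u_j:=\sum_a u_{aj}\le m_j .
\end{aligned}\tag{2}
$$

It is *binary* if every $u_{aj}$ is $0$ or $1$. We set $u_j=0$ at buses without a station.

Each swapped battery draws real power $r$. The net complex load at bus $j$ is

$$s_j(u)=s_j^0+ru_j .$$

Here $s_j^0$ collects all other demand and generation, and is held fixed during rounding. The AC power flow equations are

$$V=\mathbf 1-Z\,\overline{(s/V)}, \tag{3}$$

with entrywise division and conjugation. The substation supplies the complex power $s_0=\sum_{j\ge1} s_j/V_j$.

The quantity $r\zeta$ is our unit of margin. Throughout the paper,

$$\gamma=\sin^2(\theta/2),\qquad \Lambda=(\ln N)^\gamma(\ln\ln N)^2 . \tag{4}$$

Constants with subscript $\theta$ depend only on $\theta$.

## III. Voltage margins

### A. Balancing current injections

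The main step is a statement about the linear network. It allows any number of complex injection patterns, each spread over any number of buses.

**Theorem 1.** *Assume (1). For all $z_1,\dots,z_n\in\mathbb C^N$ with $\|z_a\|_1\le1$, there are signs $\varepsilon_a\in\{-1,1\}$ such that*

$$\Big\|Z\sum_a\varepsilon_az_a\Big\|_\infty\le C_\theta\,\Lambda\,\zeta .$$

The proof is in Appendix A. Fictitious shunts split each response $Zz_a$ into a local part and a part that lies near a space of low dimension. The local parts can be controlled in $\ell_q$ whenever $q\cos^2(\theta/2)>1$, and this threshold produces $\gamma$. The low-dimensional parts are cancelled by small corrections to patterns that are signed later.

### B. A sufficient margin

**Theorem 2.** *Assume (1). Let $u$ be a fractional assignment, let $V$ solve (3) for $s=s(u)$, and put $v=\min_{i\ge1}|V_i|$. Suppose that, for some $\sigma\in(0,1)$,*

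$$\max_i\sum_j|Z_{ij}|\,\big(|s_j|+r\,\mathbf 1_{\{j\in\mathbb N_w\}}\big)\le(1-\sigma)v^2 . \tag{5}$$

*For a suitable constant $C'_\theta$, define*

$$E=C'_\theta\Lambda r/v,\qquad \mu=2E\zeta/\sigma,$$

*and suppose that $\mu\le\sigma v/2$. Then there are a binary assignment $\hat u$ satisfying (2) and a solution $\hat V$ of (3) for $\hat s=s(\hat u)$ such that:*

1. *$\lfloor u_j\rfloor\le\hat u_j\le\lceil u_j\rceil$ at every station, and $\sum d_{aj}\hat u_{aj}\le\sum d_{aj}u_{aj}$;*
2. *$\|\hat V-V\|_\infty\le\mu$;*
3. *$|\hat s_0-s_0|\le E+2\mu v^{-2}\sum_{j\ge1}|\hat s_j|$.*

The proof is in Appendix B.

**Remark 1.**

1. Condition (5) is the usual contraction condition for (3), with one extra battery counted at each station.
2. If $V$ satisfies the voltage limits tightened by $\mu$, then $\hat V$ satisfies the original limits. Distributed generators keep their outputs. The only term of the objective in [1] that can increase is therefore the cost of substation power, and item 3 bounds the change in that power.
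3. The theorem starts from an exact power flow solution for $u$. It makes no claim about the exactness of convex relaxations on meshed networks.

### C. A necessary margin

The exponent in Theorems 1 and 2 cannot be lowered.

**Theorem 3.** *Fix $0<\theta<\pi/2$ and $\omega$. There is $c_\theta>0$ such that, for every sufficiently large $N$, some network satisfying (1), with stations and EVs, has the following properties for all sufficiently small $r>0$. The fixed load is $s_j^0=-r/2$ at stations and zero elsewhere.*

1. *Some fractional assignment has the solution $V=\mathbf 1$ and satisfies the hypotheses of Theorem 2 with $\sigma=1/2$.*
2. *For every binary assignment, every solution $\hat V$ of (3) satisfies*

$$\min_i|\hat V_i|\le1-c_\theta\frac{(\ln N)^\gamma}{(\ln\ln N)^2}\,r\zeta .$$

The proof is in Appendix C. In the construction, each EV can reach only two stations, and the moduli of the line impedances differ by a factor $O(\ln N)$.

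**Remark 2.**

1. A positive power of $\ln N$ in Theorem 1 requires unequal impedance angles, since $\gamma=0$ when $\theta=0$. For lines with positive resistance and reactance it also requires loops. Indeed, on a radial feeder $Z=R+\mathbf iX$, where $R$ and $X$ are the impedance matrices of two resistive trees. Joining these trees at the substation and applying Theorem 1 with $\theta=0$ gives the bound $O((\ln\ln N)^2)\zeta$.
2. There is no comparable theorem for line currents. In Appendix C, take a tree of depth one, fix a large number of phases, and let the number of layers grow. As $r\to0$, every rounding puts a current on the line between the terminals of a block whose ratio to $r$ is exponential in $N$.

## IV. Numerical values

The table evaluates (4) for several ranges of $R/X$.

| Range of $R/X$ | $\theta$ | $\gamma$ | $(\ln N)^\gamma$ at $N=10^6$ |
|---|---|---|---|
| one value | $0^\circ$ | 0 | 1 |
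| $[1/2,\,2]$ | $18.4^\circ$ | 0.026 | 1.07 |
| $[1/10,\,10]$ | $39.3^\circ$ | 0.113 | 1.35 |
| $[0,\infty]$ | $45^\circ$ | 0.146 | 1.47 |

For comparison, $\sqrt{\ln N}\approx3.72$ at this size. These figures describe growth rates only. The constants in our upper bound are large, so the table should not be used to set operating margins.

## V. Concluding remarks

For series-impedance networks with small identical batteries and the loading condition (5), the worst-case voltage margin for rounding grows like $(\ln N)^{\sin^2(\theta/2)}$, up to powers of $\ln\ln N$. Two questions remain. The first is the exact iterated-logarithmic factor, including at $\theta=0$. The second is whether the bound can be attained in polynomial time, ideally with the limited information exchange of [1].

## Appendix A: Proof of Theorem 1

Write $T=\ln N$. Let $L$ be the Laplacian with line weights $|y_e|$ and with row and column $0$ deleted, and let $G=L^{-1}$. The theorem is invariant under multiplying $Y$ by a nonzero complex number. We may therefore assume that $|\arg y_e|\le\theta$ for all $e$ and that $\max_iG_{ii}=1$.

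For $f\in\mathbb C^N$, extended by $f_0=0$, define the energy norm by

$$\|f\|^2=f^*Lf=\sum_{e=ij}|y_e|\,|f_i-f_j|^2 .$$

Let $\mathcal H$ be $\mathbb C^N$ with the real inner product $\langle g,f\rangle=\operatorname{Re}g^*Lf$. We write $x\otimes x$ for the operator $f\mapsto\langle x,f\rangle x$, and we write $f(i)$ for $f_i$ when convenient.

For every nonnegative diagonal matrix $M$,

$$|f_i|\le\|f\|,\qquad|g^*Yf|\le\|g\|\|f\|,\qquad\operatorname{Re}f^*(Y+M)f\ge\cos\theta\,\|f\|^2 . \tag{6}$$

The first two bounds follow from Cauchy–Schwarz, and the third holds line by line. They imply

$$\|(Y+M)^{-1}z\|\le\sec\theta\,\|z\|_1,\qquad\cos\theta\le\zeta\le\sec\theta . \tag{7}$$

For the lower bound on $\zeta$, choose $i$ with $G_{ii}=1$ and put $f=Ze_i$. Then $1=(Ge_i)^*Yf\le\|f\|$, so $|Z_{ii}|=|f^*Yf|\ge\cos\theta$.

We prove three lemmas and then the theorem. The first extends the argument of [7] to steps whose sizes depend on earlier choices.

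**Lemma 1.** *Let $C_0=1440$. Let $v_1,\dots,v_n\in\mathbb R^d$ have Euclidean norm at most $2$, and let $\mathcal R\subset\mathbb R^d$ have at most $4N$ elements. For each $a$, let $t_a^+\in[\frac12,\frac32]$ and $t_a^-\in[-\frac32,-\frac12]$ be arbitrary functions of $t_1,\dots,t_{a-1}$. Then one can choose $t_a\in\{t_a^+,t_a^-\}$ so that $S=\sum_at_av_a$ satisfies*

$$\|S\|_\infty\le C_0,\qquad|\rho^{\mathsf T}S|\le C_0\sqrt T\,\|\rho\|_2\quad(\rho\in\mathcal R). \tag{8}$$

*Proof.* We first prove the following claim by induction on $n$, simultaneously in all dimensions. Suppose that a probability measure $P$ on a compact convex set $\mathcal K$ is within total variation distance $1/8$ of its translate by $8v_a$, for every $a$. Then some admissible choices give

$$\operatorname{mean}(P)+\sum_at_av_a\in\mathcal K .$$

The case $n=0$ is clear. For $n\ge1$, let $P^\pm$ be the translates of $P$ by $\pm4v_n$. Define a probability measure on $\mathbb R^{d+1}$ by

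$$P'=\tfrac12(P^+\vee P^-)\times\delta_0+\tfrac12(P^+\wedge P^-)\times\delta_1 ,$$

where $\vee$ and $\wedge$ denote the maximum and minimum of measures. Its mean is $(\operatorname{mean}(P),\beta)$ with $\beta\ge7/16$. It is concentrated on the compact convex set

$$\mathcal K'=\Big\{\Big(x,\frac{l'-l}8\Big):-4\le l\le l'\le4,\ \ x+lv_n\in\mathcal K,\ \ x+l'v_n\in\mathcal K\Big\}.$$

On finite nonnegative measures, the map $P\mapsto P'$ is monotone, preserves mass, and commutes with translations. Apply it to the minimum of $P$ and its translate by $8v_a$. This shows that $P'$ is within distance $1/8$ of its translate by $(8v_a,0)$.

By induction there are $t_1,\dots,t_{n-1}$ such that $(x,\beta)\in\mathcal K'$, where $x=\operatorname{mean}(P)+\sum_{a<n}t_av_a$. Thus $x+tv_n\in\mathcal K$ for all $t$ in a subinterval of $[-4,4]$ of length at least $7/2$. Such an interval contains $[\frac12,\frac32]$ or $[-\frac32,-\frac12]$, so it contains $t_n^+$ or $t_n^-$. This proves the claim.

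By [7, Lemma 4.1 and its proof], the density on $[-6,6]^d$ proportional to $\prod_i(6-|x_i|)^2$ is within total variation distance $\|v\|_2/\sqrt{12}$ of its translate by any $v$. Dilate this density by $80$. Translation by $8v_a$ then changes it by less than $1/16$.

Let $\mathcal K$ be the set defined by (8). By Hoeffding's inequality, its complement has probability at most $8Ne^{-9T/2}<1/32$. Conditioning on $\mathcal K$ gives a symmetric measure whose translation distances are at most $1/16+2/32=1/8$. The claim applies to this measure. ∎

For the next two lemmas, fix $q\in(1,2]$ such that

$$\kappa:=q\cos^2(\theta/2)-1>0 .$$

Note that $\kappa\le1$. Put $\delta=\cos^2\theta/8$.

**Lemma 2.** *Let $M$ be a nonnegative diagonal matrix, let $D\ge1$ be an integer, and put $Q=(Y+M)^{-1}M$. For $\|z\|_1\le1$, write $Zz=h+x$, where $x=Q^DZz$.*

*(a) There is a nonnegative vector $\varphi$, depending continuously on $M$, such that*

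$$|h_i|^q\le D^q\sec\theta\,\varphi_i^2,\qquad\kappa\|\varphi\|^2+\sum_iM_{ii}\varphi_i^2\le1 .$$

*(b) Suppose that fewer than $\nu$ eigenvalues of $GM$ exceed $\delta$, where $\nu\ge1$ is an integer. Then $x$ is within distance $2^{-D}\sec\theta$ of a subspace of $\mathcal H$ that has dimension at most $4(\nu-1)$ and does not depend on $z$.*

*Proof.* (a) Let $\psi(w)=|w|^{q-2}w$, with $\psi(0)=0$. Along a segment $w(t)=b+t(a-b)$ in $\mathbb C$, away from zero,

$$(a-b)\,\overline{\tfrac{d}{dt}\psi(w(t))}=|w(t)|^{q-2}|a-b|^2\Big(\frac q2+\frac{q-2}2\,\xi(t)\Big),\qquad|\xi(t)|=1 .$$

Multiply by $e^{\mathbf i\phi}$ with $|\phi|\le\theta$, take real parts, and integrate over $[0,1]$. Any singularity is integrable because $q>1$. Since $\frac q2\cos\theta-\frac{2-q}2=\kappa$, we obtain

$$
\begin{aligned}
\operatorname{Re}\Big[e^{\mathbf i\phi}(a-b)\overline{(\psi(a)-\psi(b))}\Big]
&\ge\kappa|a-b|^2\int_0^1|w(t)|^{q-2}\,dt\\
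&\ge\kappa\big(|a|^{q/2}-|b|^{q/2}\big)^2 .
\end{aligned}
$$

The last step is Cauchy–Schwarz applied to the derivative of $|w(t)|^{q/2}$. Summing over the lines gives, for every $g\in\mathbb C^N$,

$$\Phi(g):=\kappa\big\||g|^{q/2}\big\|^2+\sum_iM_{ii}|g_i|^q\le\operatorname{Re}\psi(g)^*(Y+M)g . \tag{9}$$

Put $g_l=Q^l(I-Q)Zz$, so that $h=\sum_{l=0}^{D-1}g_l$. We have $(Y+M)g_0=z$. Hence (7) and (9) give $\Phi(g_0)\le\|g_0\|_\infty^{q-1}\le\sec\theta$.

Next, $(Y+M)g_{l+1}=Mg_l$. With $S_l=\sum_iM_{ii}|g_l(i)|^q$, inequality (9) and Hölder's inequality give

$$S_{l+1}\le\Phi(g_{l+1})\le S_l^{1/q}S_{l+1}^{1-1/q}.$$

Thus $S_{l+1}\le S_l$, and $\Phi(g_l)\le\sec\theta$ for every $l$. Define

$$\varphi_i=\Big(\frac{\cos\theta}D\sum_{l<D}|g_l(i)|^q\Big)^{1/2}.$$

The bound on $h_i$ is Hölder's inequality. The triangle inequality in $\mathbb R^D$, applied on each line, gives $\|\varphi\|^2\le\frac{\cos\theta}D\sum_{l<D}\||g_l|^{q/2}\|^2$. The second bound in (a) follows.

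(b) All singular values $\sigma_l$ below refer to the energy norm on $\mathbb C^N$. Since $I-Q=(Y+M)^{-1}Y$, (6) gives $\sigma_1(Q)\le2\sec\theta$. We may assume that $2\nu-1\le N$, since otherwise the whole space will do.

By hypothesis, $M=M'+M''$ with $\operatorname{rank}M'<\nu$ and $0\preceq M''\preceq\delta L$. Hence (6) gives $\sigma_\nu(Q)\le\delta\sec\theta=\cos\theta/8$. Horn's inequality $\prod_{l\le k}\sigma_l(AB)\le\prod_{l\le k}\sigma_l(A)\sigma_l(B)$ now yields

$$\sigma_{2\nu-1}(Q^D)^{2\nu-1}\le\big[(2\sec\theta)^{\nu-1}(\cos\theta/8)^{\nu}\big]^D\le2^{-D(2\nu-1)} .$$

So $Q^D$ is within $2^{-D}$ of an operator of complex rank at most $2\nu-2$. Finally, $\|Zz\|\le\sec\theta$ by (7). ∎

Now put $f_a=Zz_a$, $K=5C_0^2$ and $\eta=T^{-1/2}$. Let $D$ be the least integer with

$$2^{-D}\sec\theta\le\eta/\sqrt{2K}, \tag{10}$$

so that $D=O_\theta(\ln T)$. Choose $J\ge1$ with $2^J\ge n$. The next lemma selects, at each of $J$ scales, the patterns that will absorb corrections.

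**Lemma 3.** *There are sets $B_0,\dots,B_J\subseteq\{1,\dots,n\}$, with $B_0=\emptyset$ and $B_J=\{1,\dots,n\}$, and splittings $f_a=h_{ak}+x_{ak}$, with the following properties.*

*(a) Let $\mathcal I=\{(b,k):0\le k<J,\ b\in B_k\cup B_{k+1}\}$. At every bus $i$,*

$$\sum_{(b,k)\in\mathcal I}|h_{bk}(i)|^q=O_\theta(D^q/\kappa).$$

*(b) If $0\le k<J$ and $a\notin B_k$, there are real numbers $c_b$ and a vector $o\in\mathcal H$ such that*

$$x_{ak}=\sum_{b\in B_k}c_bx_{bk}+\eta o,\qquad\sum_bc_b^2+\|o\|^2\le2/K .$$

*Proof.* **Step 1: scales for a distribution on the buses.** Let $p$ be a probability vector on $\{1,\dots,N\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G\operatorname{diag}(p)$, padded with zeros. They are nonnegative and sum to at most $1$. For $0\le k\le J$ put

$$\tau_k=\lambda_{2^k}+4^{-k},\qquad M_k=\frac\delta{\tau_k}\operatorname{diag}(p).$$

The $\tau_k$ decrease, and $\sum_k2^k\tau_k\le4$. Fewer than $2^k$ eigenvalues of $GM_k$ exceed $\delta$.

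Apply Lemma 2 to $z_a$ and $M_k$, obtaining $h_{ak}$, $x_{ak}$ and $\varphi_{ak}$. For $1\le k\le J$, define $\chi_{ak}=(\varphi_{a,k-1}^2+\varphi_{ak}^2)^{1/2}$ entrywise. Then

$$\kappa\|\chi_{ak}\|^2\le2,\qquad\sum_ip_i\chi_{ak}(i)^2\le2\tau_{k-1}/\delta . \tag{11}$$

All these vectors depend continuously on $p$.

**Step 2: fractional sets.** Put $w_{aJ}=1$ for all $a$. For $1\le k<J$, let $(w_{ak})_a\in[0,1]^n$ maximize the concave function

$$\ln\det\Sigma_k-\frac1K\sum_aw_{ak},\qquad\text{where }\ \Sigma_k=\eta^2I+X_k,\quad X_k=\sum_aw_{ak}\,x_{ak}\otimes x_{ak}.$$

The optimality conditions are

$$\langle x_{ak},\Sigma_k^{-1}x_{ak}\rangle\ \begin{cases}\le1/K&\text{if }w_{ak}<1,\\ \ge1/K&\text{if }w_{ak}>0.\end{cases} \tag{12}$$

Let $W_k=\sum_aw_{ak}$. The operator $X_k\Sigma_k^{-1}$ is at most $I$ and at most $X_k/\eta^2$. Use the first bound on the subspace from Lemma 2(b) and the second on its orthogonal complement. With (10) and (12), this gives

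$$\frac{W_k}K\le\operatorname{tr}(X_k\Sigma_k^{-1})\le4\cdot2^k+\frac{W_k}{2K}.$$

Hence $W_k\le8K2^k$. This also holds for $k=J$. Define

$$F_i(p,w)=\sum_{k=1}^J\sum_aw_{ak}\chi_{ak}(i)^2 .$$

By (11), whenever $w$ is optimal for $p$,

$$\sum_ip_iF_i(p,w)\le128K/\delta . \tag{13}$$

**Step 3: from an average bus to every bus.** Map $(p,w)$ to the set of pairs $(p',w')$ such that $p'$ is supported on the buses that maximize $F_i(p,w)$ and $w'$ is optimal for $p$. This correspondence acts on a compact convex set. It has nonempty convex values and, by continuity, a closed graph. Kakutani's theorem gives a fixed point, which we use from now on. At this point (13) becomes

$$\max_iF_i\le128K/\delta . \tag{14}$$

**Step 4: integral sets.** We use [9, Theorem 1.4]. For vectors $v_l$ and independent, finitely supported real random variables $\xi_l$, it gives an outcome with

$$\Big\|\sum_l(\xi_l-\mathbb E\xi_l)\,v_l\otimes v_l\Big\|\le4\Big\|\sum_l\operatorname{Var}(\xi_l)\,(v_l\otimes v_l)^2\Big\|^{1/2}$$

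in operator norm.

Put $\Sigma_0=\kappa^{-1}I+\sum_{k=1}^J\sum_aw_{ak}\,\chi_{ak}\otimes\chi_{ak}$. Take a direct sum of $J$ copies of $\mathcal H$, indexed by $0,\dots,J-1$. For each pair with $0<w_{ak}<1$, let $v_{ak}$ have the two blocks

$$(2K)^{-1/2}\Sigma_0^{-1/2}\chi_{ak}\ \text{ in copy }0,\qquad\Sigma_k^{-1/2}x_{ak}\ \text{ in copy }k,$$

and zeros elsewhere. By (11) and (12), $\|v_{ak}\|^2\le2/K$. Also, $v_{ak}\otimes v_{ak}$ is at most twice its block-diagonal part, so $\sum w_{ak}\,v_{ak}\otimes v_{ak}\preceq2I$.

Let the $\xi_{ak}$ be independent Bernoulli variables with means $w_{ak}$. The cited theorem gives an outcome with deviation at most $8/\sqrt K\le1/2$. Let $B_k$ consist of those $a$ with $w_{ak}=1$ or $\xi_{ak}=1$. The diagonal blocks of the deviation give

$$\eta^2I+\sum_{b\in B_k}x_{bk}\otimes x_{bk}\succeq\tfrac12\Sigma_k\qquad(1\le k<J), \tag{15}$$

$$\sum_{k=1}^J\sum_{b\in B_k}\chi_{bk}\otimes\chi_{bk}\preceq(1+K)\Sigma_0 . \tag{16}$$

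Evaluate the quadratic forms in (16) at $Ge_i$. This gives

$$\sum_{k=1}^J\sum_{b\in B_k}\chi_{bk}(i)^2\le(1+K)(\kappa^{-1}+F_i).$$

Part (a) now follows from (14) and Lemma 2(a).

For part (b), suppose that $k\ge1$ and $a\notin B_k$. Then $w_{ak}<1$. Let $\Gamma$ be the left side of (15). The least-norm solution $(c,o)$ of the equation in (b) has squared norm $\langle x_{ak},\Gamma^{-1}x_{ak}\rangle$, which is at most $2/K$ by (12) and (15). For $k=0$, take $o=x_{a0}/\eta$ and use (10) and Lemma 2(b) with $\nu=1$. ∎

*Proof of Theorem 1.* For each $a$, let $k(a)+1$ be the least index of a set that contains $a$. Then $a\notin B_{k(a)}$, and every $b\in B_{k(a)}$ has $k(b)<k(a)$. Number the patterns in nonincreasing order of $k(a)$.

Lemma 3(b), with $k=k(a)$, gives coefficients $c_{ab}$ and a vector $o_a$. Set $c_{ab}=0$ for $b\notin B_{k(a)}$. Then $c_{ab}\ne0$ only if $b>a$, and

$$f_a-\sum_bc_{ab}f_b=h_{a,k(a)}-\sum_bc_{ab}h_{b,k(a)}+\eta o_a . \tag{17}$$

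Identify $\mathcal H$ with $\mathbb R^{2N}$ through an orthonormal basis. Define

$$v_a=\Big(2C_0(c_{ab})_b,\ \ e_{(a,k(a))}-\sum_{b\in B_{k(a)}}c_{ab}e_{(b,k(a))},\ \ o_a\Big)\in\mathbb R^n\oplus\mathbb R^{\mathcal I}\oplus\mathcal H .$$

Its squared norm is at most $1+2(4C_0^2+1)/K\le4$.

Next we choose the test vectors for Lemma 1. By Lemma 3(a), each row $(h_{bk}(i))_{(b,k)\in\mathcal I}$ has $\ell_q$ norm at most some $A=O_\theta(D/\kappa)$. Split the row according to whether an entry has modulus above $AT^{-1/q}$. The large part has $\ell_1$ norm at most $AT^{1-1/q}$. The small part has $\ell_2$ norm at most $AT^{1/2-1/q}$.

For each bus $i$, put four vectors into $\mathcal R$. Two are the real and imaginary parts of the small part of row $i$, placed in the second block. The other two represent the functionals $o\mapsto\operatorname{Re}o(i)$ and $o\mapsto\operatorname{Im}o(i)$ on the third block. These have norm at most $1$ by (6).

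Put $\ell_b=\sum_{a<b}t_ac_{ab}$, and let $\tilde\ell_b$ be the point of $[-\frac12,\frac12]$ nearest to $\ell_b$. Apply Lemma 1 with $t_b^\pm=\tilde\ell_b\pm1$, and write

$$\sum_at_av_a=(2C_0\ell,\ \alpha,\ o).$$

By (8), $|\ell_b|\le1/2$ for every $b$. Hence $\tilde\ell_b=\ell_b$, and $\varepsilon_b:=t_b-\ell_b$ is a sign. By (17),

$$\sum_a\varepsilon_af_a=\sum_at_a\Big(f_a-\sum_bc_{ab}f_b\Big)=\sum_{(b,k)\in\mathcal I}\alpha_{bk}h_{bk}+\eta o .$$

Use $\|\alpha\|_\infty\le C_0$ on the large part of each row, and use the tests in $\mathcal R$ on the remaining terms. This gives

$$\Big\|\sum_a\varepsilon_af_a\Big\|_\infty\le3C_0AT^{1-1/q}+2C_0 .$$

Finally, choose

$$\kappa=\min\{\cos\theta,\ 1/\ln T\},\qquad q=\frac{1+\kappa}{\cos^2(\theta/2)}\in(1,2].$$

Then $1-1/q\le\gamma+\kappa$, $T^\kappa\le e$, and $A=O_\theta((\ln T)^2)$. Since $\zeta\ge\cos\theta$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

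**Lemma 4.** *There is a binary assignment $\hat u$ satisfying (2) and item 1 of Theorem 2 such that $\Delta=\overline{(\hat s-s)/V}$ satisfies*

$$\|Z\Delta\|_\infty\le E\zeta,\qquad\Big|\sum_j\Delta_j\Big|\le E . \tag{18}$$

*Proof.* Add an auxiliary bus, joined only to the substation by an impedance $\zeta e^{\mathbf i\omega}$. This preserves (1) and $\zeta$, and it changes $\Lambda$ by a bounded factor. Extend each injection vector to this bus by the sum of its entries. The two bounds in (18) then become a single $\ell_\infty$ bound on the enlarged network. The vector $V$ stays fixed throughout the proof.

Suppose first that all entries of $u$ are multiples of $2^{-b}$, where $b\ge1$. Form the bipartite graph of the pairs $(a,j)$ for which $u_{aj}$ is an odd multiple. Every EV has even degree. Decompose the edges into closed and open trails, so that each vertex of odd degree is an end of exactly one open trail and no other vertex is an end. Open trails end at stations, so all trails have even length.

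Along each trail, alternately add and subtract $2^{-b}$. Either choice of initial sign has the following effects.

- All entries become multiples of $2^{1-b}$ and stay in $[0,1]$.
- Zero entries and EV totals are unchanged.
- A station total changes only if it was an odd multiple of $2^{-b}$. It then moves by $2^{-b}$, so it stays between the same two consecutive integers.

An open trail with ends $j,k$ changes the vector $\overline{s/V}$ by

$$\pm2^{-b}r\,\big(e_j/\overline{V_j}-e_k/\overline{V_k}\big).$$

After extension, this vector has $\ell_1$ norm at most $2^{-b}\cdot4r/v$. Choose the signs of the open trails by Theorem 1, and those of the closed trails arbitrarily. If the travel distance increases, reverse all signs. Repeat with $b-1,\dots,1$. The errors form a geometric series, which proves (18) for a suitable $C'_\theta$.

For general $u$, consider the assignments that are supported within the support of $u$ and have station totals in $[\lfloor u_j\rfloor,\lceil u_j\rceil]$. They form an integral bipartite flow polytope, so its dyadic points are dense. Round a sequence of such points that converges to $u$. Some binary assignment occurs infinitely often, and it satisfies the required inequalities in the limit. Inventories are respected because $\lceil u_j\rceil\le m_j$. ∎

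*Proof of Theorem 2.* Take $\hat u$ from Lemma 4. The vector $\hat V=V+x$ solves (3) for $\hat s$ exactly when

$$x=-Z\Delta+Z\,\overline{\left(\frac{\hat s\,x}{V(V+x)}\right)} , \tag{19}$$

with entrywise operations inside the parentheses.

Let $\|x\|_\infty\le\mu\le\sigma v/2$. We have $|\hat s_j|\le|s_j|+r$ at stations, and $\hat s_j=s_j$ elsewhere. By (5) and (18), the right side of (19) has $\ell_\infty$ norm at most

$$E\zeta+\frac{1-\sigma}{1-\sigma/2}\,\mu\le\frac\sigma2\mu+\Big(1-\frac\sigma2\Big)\mu=\mu .$$

Brouwer's theorem gives a solution of (19) in this ball, which proves item 2. Item 3 follows from (18), the bound $|\hat V_j|\ge v/2$, and the identity

$$\hat s_0-s_0=\sum_j\overline{\Delta_j}-\sum_j\frac{\hat s_jx_j}{V_j\hat V_j}.\qquad∎$$

## Appendix C: Proof of Theorem 3

We first build a passive ladder whose voltage gain is about the $\gamma$-th power of its impedance ratio. Symbols introduced here are local to this appendix, and implied constants may depend on $\theta$.

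Let the number of phases $P$ be a large integer, and put

$$\alpha=2\pi/P,\quad b=\tan(\theta/2),\quad t=e^{b\alpha},\quad c=\cos\theta,\quad c_\pm=\cos(\theta\pm\alpha).$$

Then $0<c_+<c<c_-$ and $c_+c_-\le c^2$. The identities $\sin\theta-bc=b$ and $c(1+b^2)=1-b^2$ give

$$
\begin{aligned}
c_--ct&=b\alpha-\tfrac12(1-b^2)\alpha^2+O(\alpha^3),\\
c/t-c_+&=b\alpha+\tfrac12(1-b^2)\alpha^2+O(\alpha^3).
\end{aligned}
$$

Both quantities are positive for large $P$. Define

$$\rho=\frac{c_--ct}{t(c-c_+t)} .$$

Since $\gamma=b^2/(1+b^2)$,

$$\ln\frac1\rho=2b\alpha+\frac{1-b^2}b\,\alpha+O(\alpha^2)=\frac{b\alpha}\gamma+O(\alpha^2). \tag{20}$$

The ladder has nodes $(k,j)$, where $0\le k\le n$ and $j\in\mathbb Z/P\mathbb Z$. For $k<n$, join $(k,j)$ to $(k+1,j\pm1)$ by a line of admittance $\rho^ke^{\pm\mathbf i\theta}$. Prescribe the voltages on layer $0$ and inject no current elsewhere. All other voltages are then uniquely determined, because every admittance has positive real part and every node has a path to layer $0$.

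**Lemma 5.** *Let $h_j$ be the voltage at $(n,j)$ when $(0,0)$ has voltage $1$ and the rest of layer $0$ has voltage $0$. For every complex number $\nu$ with $|\nu|=1$, there is a $j$ such that*

$$|\operatorname{Re}(\nu h_j)|\ge\frac{t^n-1}{2P}.$$

*Proof.* Consider voltages of the form $v_ke^{\mathbf i\alpha j}$ with $v_0=1$, and put $t_k=v_k/v_{k-1}$. Kirchhoff's current law holds on layers $1,\dots,n$ if

$$t_n=\frac{c_-}c,\qquad t_k=\frac{c_-}{c+\rho(c-c_+t_{k+1})}\quad(1\le k<n). \tag{21}$$

The map $t_{k+1}\mapsto t_k$ is increasing on $[t,c_-/c]$. It fixes $t$ by the choice of $\rho$. Its values on this interval are at most $c_-/c$, because $c_+c_-\le c^2$. So all $t_k$ lie in the interval, and the gain $g=v_n$ is at least $t^n$.

For voltages proportional to $e^{-\mathbf i\alpha j}$, the same recurrence holds with $c_+$ and $c_-$ exchanged. All ratios then lie in $(0,c_+/c]$, so the gain $g'$ lies in $(0,1]$.

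By linearity and rotational symmetry,

$$\sum_jh_{-j}e^{\mathbf i\alpha j}=g,\qquad\sum_jh_{-j}e^{-\mathbf i\alpha j}=g' .$$

Hence $\sum_j2\operatorname{Re}(\nu h_{-j})\,e^{\mathbf i\alpha j}=\nu g+\bar\nu g'$, which has modulus at least $t^n-1$. ∎

*Proof of Theorem 3.* **The block.** Call $(0,0)$ the *child terminal*. Merge the other nodes of layer $0$ into one *parent terminal*, and join the two terminals by a line of admittance $1$.

Let $y_*$ be the admittance of the block between its terminals. Ground the parent terminal, and let $f$ be the voltage vector in Lemma 5. The indicator of the child terminal has squared energy norm $3$. The last two estimates in (6) therefore give

$$\cos\theta\,\|f\|^2\le|y_*|\le\sqrt3\,\|f\| .$$

Thus $0<|y_*|\le3\sec\theta$.

Now multiply all impedances by $e^{\mathbf i\omega}$, so that (1) holds. A unit current from the child terminal to the parent terminal produces the voltage

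$$\Theta=e^{\mathbf i\omega}h_j/y_*$$

at $(n,j)$. The admittance matrix is symmetric, so a unit current from $(n,j)$ to the parent terminal produces the same voltage $\Theta$ at the child terminal. By Lemma 5, we can choose $j$ with

$$|\operatorname{Re}\Theta|\ge\frac{(t^n-1)\cos\theta}{6P}. \tag{22}$$

Place a station with one charged battery at this node $(n,j)$.

**The network.** Set

$$H=\lfloor\log_4N\rfloor,\qquad P=\lceil\ln H\rceil,\qquad n=\Big\lfloor\frac{\ln H}{\ln(1/\rho)}\Big\rfloor .$$

By (20), and because $\alpha\ln H=O(1)$,

$$n=O(P^2),\qquad t^n=\Omega(H^\gamma),\qquad\sum_{k<n}\rho^{-k}=O(HP). \tag{23}$$

Take a complete binary tree of depth $H$ rooted at the substation. Replace each edge by a block, with the parent terminal toward the root. This uses at most $2^{H+1}(Pn+1)$ buses besides the root, which is at most $N$ for large $N$. Attach the remaining buses directly to the substation by lines of impedance $e^{\mathbf i\omega}$.

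By (23), every bus has a path to the substation along which the moduli of the impedances sum to $O(HP)$. This sum bounds the effective resistance $G_{ii}$. Rescaling (7) gives

$$\zeta\le\sec\theta\,\max_iG_{ii}=O(HP). \tag{24}$$

For each internal vertex of the tree, introduce one EV. It can reach only the stations in the two blocks directly below that vertex. Splitting every EV equally makes all net loads zero, so $V=\mathbf 1$ solves (3). For small $r$, the hypotheses of Theorem 2 hold with $\sigma=1/2$. This proves item 1.

**Binary assignments.** In any binary assignment, the two stations below an internal vertex have net loads $r/2$ and $-r/2$, in some order. Let $W=Z\hat s$ be the voltage vector produced by the current injections $\hat s$.

The injections below any tree vertex sum to zero. So no current enters a block through its child terminal, and the current injected at its station leaves through its parent terminal. For the block that contains station $j$,

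$$W_{\text{child}}-W_{\text{parent}}=\Theta\,\hat s_j .$$

Starting at the root, always descend through the block with $\operatorname{Re}(\Theta\hat s_j)>0$. We reach a leaf $i$ with

$$\operatorname{Re}W_i=H\,|\operatorname{Re}\Theta|\,r/2 .$$

Let $\hat V$ be any solution of (3). If some $|\hat V_j|<1/2$, item 2 holds for small $r$. Otherwise (3) gives $\hat V=\mathbf 1+O(r)$. Substituting this into (3), and using that $\hat s$ is real, gives $\hat V=\mathbf 1-W+O(r^2)$. These two implied constants depend on the network, but not on the assignment or the solution. For small $r$ we obtain

$$|\hat V_i|\le1-H\,|\operatorname{Re}\Theta|\,r/4 .$$

By (22), (23) and (24),

$$\frac{H\,|\operatorname{Re}\Theta|}\zeta=\Omega\Big(\frac{H^\gamma}{P^2}\Big)=\Omega\Big(\frac{(\ln N)^\gamma}{(\ln\ln N)^2}\Big).$$

This proves item 2. ∎
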